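\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\var}[1]{\mathrm{var}(#1)}
\newcommand{\adom}[1]{\mathrm{adom}(#1)}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\bd}{\partial}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Optimal Skolemization of single-function object-creating
conjunctive queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-function object-creating conjunctive query (sifo CQ) uses one
Skolem term to invent object identifiers (oids). Sifo CQs that express
the same schema mapping can invent very different numbers of oids. We
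ask whether one of them is best, and how it compares with other ways of
carrying out the mapping.

We show that every sifo CQ has a unique logically equivalent \emph{lean
form}, also under functional dependencies on the source. On every
instance, the result of the lean form embeds into that of any
homomorphism-preserving program computing universal solutions, such as
the chase of an equivalent second-order tgd. Arbitrary methods gain
little in the worst case: the number of oids that the lean form creates
from $N$ facts is unavoidable on some source with $O(N\log N)$ facts,
and in general the logarithm is needed. In the absence of dependencies,
we determine the worst-case number of oids in a smallest universal
solution up to a polylogarithmic factor. For a syntactic subclass we
determine it up to a constant factor, obtaining orders such as
$N^2/\log^2N$ and $N^{3/2}/\sqrt{\log N}$. Finally, for fixed schemas
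without dependencies, and assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, we
characterize the recursively enumerable classes of sifo CQs whose
universal solutions can be computed in polynomial time.
\end{abstract}

\section{Introduction}

A database transformation often has to produce values that are not
present in its input. The usual logical device for this purpose is the
Skolem term, which is found in object-creating query languages
\cite{ilog} as well as in schema mappings \cite{sotgd}. Whoever writes
such a transformation must choose the arguments of the Skolem function.
This choice determines which tuples share an object identifier (oid),
and also how many oids have to be stored.

Bonifati, Nutt, Torlone and Van den Bussche \cite{bntv} studied the basic
case of a conjunctive query with one Skolem term in its head, called a
\emph{sifo CQ}. An example, of the same shape as their running example,
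is
$$Q:\ \mathit{Dossier}(p,f(a,r))\gets
\mathit{Author}(p,a),\mathit{Referee}(p,r).$$
It opens a dossier for every author $a$ and referee $r$ who have a paper
in common, and files all such papers in it. They characterized two
notions of equivalence. Two queries are \emph{oid-equivalent} if their
results always agree up to a renaming of oids. They are \emph{logically
equivalent} if, read as constraints between a source and a target, they
express the same mapping. The first notion is strictly stronger than the
second.

The difference between the two notions leaves room for optimization.
Consider the query
$$Q':\ \mathit{Dossier}(p,g(a,r,r'))\gets
\mathit{Author}(p,a),\mathit{Referee}(p,r),\mathit{Referee}(p,r').$$
It is logically equivalent to $Q$. Yet on $N$ facts it may create on the
order of $N^3$ oids, whereas $Q$ creates at most $N^2$. Could a third
formulation, perhaps with many rules and nested terms, improve on $Q$,
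if only on some instances? Could an arbitrary algorithm? In general,
\emph{how many objects does a mapping really need?}

For the example the answers are as follows. No negation-free Skolem
program that computes universal solutions creates fewer oids than $Q$ on
even a single instance. An arbitrary algorithm can do better, but only
slightly: a smallest universal solution has $\Theta(N^2/\log^2N)$ oids in
the worst case.

Our general results are listed below. The first three allow functional
dependencies (FDs) on the source; the last two assume there are none.
\begin{enumerate}
\item Every sifo CQ has a unique logically equivalent \emph{lean form}.
Two sifo CQs are logically equivalent exactly when their lean forms are
oid-equivalent (Theorem~\ref{thm:lean}).
\item On every instance, the result of the lean form embeds into the
result of every homomorphism-preserving program that computes universal
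solutions (Theorem~\ref{thm:optimal}).
\item If the lean form creates $m$ oids from $N$ facts, then on some source
with $O(N\log N)$ facts every universal solution has at least $m$ oids
(Theorem~\ref{thm:log}). The factor $\log N$ cannot be improved in
general.
\item The worst-case number of oids in a smallest universal solution lies
between $\Omega(N^\rho/\log^\tau N)$ and $N^\rho$, where $\rho$ and $\tau$
are obtained from the lean form by linear programming. The lower bound is
exact when $\rho>1$ and the lean form satisfies a syntactic condition that
we call being \emph{direct} (Theorem~\ref{thm:growth}).
\item Over fixed schemas, and assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, a
recursively enumerable class of sifo CQs admits polynomial-time
computation of universal solutions if and only if its lean forms have
bounded Skolem arity and bounded treewidth (Theorem~\ref{thm:dichotomy}).
\end{enumerate}

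Section~\ref{sec:appl} describes where the question arises, and
Section~\ref{sec:prelim} gives the definitions. The lean form is
constructed in Section~\ref{sec:lean}. Sections \ref{sec:positive}
and~\ref{sec:size} compare it with programs and with arbitrary universal
solutions, respectively. Section~\ref{sec:complexity} treats complexity.
Related work and remaining questions are discussed in
Section~\ref{sec:discussion}.

\section{The choice of Skolem arguments in applications}\label{sec:appl}

Mapping generators select Skolem arguments by simple policies. The
benchmark iBench \cite{ibench}, for instance, can use all variables of the
body, the variables of a key, or a random subset; see \cite[Section~2]{bntv}.
Such a policy fixes a mapping, but it need not express that mapping
economically. Taking all variables gives rules like
$$T(x,y,f(x,y,z,w))\gets R(x,y,z,w),$$
where the term $f(x,y)$ would express the same mapping.

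Taking a key looks more economical, but can be wasteful too. Suppose that
$k$ is the key of a relation of permits, each issued for a street $s$ in a
city $c$. Then
\begin{align*}
T(x,f(k))&\gets \mathit{Lives}(x,s,c),\mathit{Permit}(k,s,c)\\
T(x,g(s,c))&\gets \mathit{Lives}(x,s,c),\mathit{Permit}(k,s,c)
\end{align*}
are logically equivalent. The second rule has more arguments, but it
creates fewer oids as soon as an inhabited street has two permits. It is
the lean form of the first. Because of such examples we include FDs from
the start.

\section{Preliminaries}\label{sec:prelim}

We follow the formalism of \cite{bntv}. Logarithms are to base~2, and
constants in asymptotic notation may depend on the query.

\subsection{Instances and functional dependencies}

Fix a finite source schema. An \emph{instance} $I$ is a finite set of
facts over this schema, and $\adom I$ is its set of constants. A
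\emph{homomorphism} $g:I\to I'$ is any mapping $\adom I\to\adom{I'}$ with
$g(I)\subseteq I'$. Atoms contain variables only. We regard a finite set
$B$ of atoms as an instance with active domain $\var B$. A homomorphism
$B\to I$ is also called a \emph{matching}.

Fix also a set $\Sigma$ of FDs. An FD $R:K\to j$ requires that $R$-facts
agreeing on the positions in $K$ agree on position $j$. An instance is
\emph{legal} if it satisfies $\Sigma$. A set $E\subseteq\adom I$ is
\emph{closed} in $I$ if, for every FD $R:K\to j$ in $\Sigma$ and every fact
$R(\bar a)\in I$ with $a_i\in E$ for all $i\in K$, also $a_j\in E$. The
least closed superset of $D$ is denoted by $\cl_I(D)$. When
$\Sigma=\emptyset$, all instances are legal and all sets are closed.

To \emph{glue} copies of $I$ along $E$ is to take the union of copies of
$I$ that share the elements of $E$ and are otherwise disjoint.

\begin{lemma}\label{lem:fd}
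Let $I$ and $I'$ be legal.
\begin{enumerate}
\item[(a)] Homomorphisms $I\to I'$ that agree on $D$ agree on $\cl_I(D)$.
\item[(b)] Gluing copies of $I$ along a closed set $E$ gives a legal
instance.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $I'$ is legal, the set on which two homomorphisms agree is
closed. (b) Consider two facts that agree on the left-hand side of an FD.
If they lie in one copy, they satisfy the FD. Otherwise their left-hand
entries lie in $E$. The right-hand entries of the two original facts then
lie in $E$ as well, and they are equal because $I$ is legal.
\end{proof}

\subsection{Sifo CQs and their groups}

A \emph{sifo CQ} has the form
$$Q=T(\bar x,f(\bar z))\gets B,$$
where $B$ is a finite set of source atoms, $T$ is a target predicate, and
$\bar x,\bar z$ are tuples over $\var B$. The set of \emph{distinguished
variables}, those in $\bar x$, is denoted by $X$. The set of \emph{creation
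variables}, those in $\bar z$, is denoted by $Z$. The two sets may overlap.
The parts of a query $Q'$ are written $B'$, $\bar x'$, $Z'$, and so on.
Queries that we compare have the same head predicate.

An \emph{extended instance} is a finite set of facts whose entries are
terms built from constants and function symbols. The entries that are not
constants are its \emph{oids}. The result of $Q$ on $I$ is the extended
instance
$$Q(I)=\{T(\alpha(\bar x),f(\alpha(\bar z)))\mid\alpha:B\to I\}.$$
The \emph{group} of an oid $o$ of $Q(I)$ is the set
$\{\bar c\mid T(\bar c,o)\in Q(I)\}$. We call these sets the groups of $Q$
on $I$. A group is \emph{maximal} if no other group strictly contains it.

An \emph{oid-homomorphism} between extended instances maps entries to
entries, fixes the constants, and preserves the facts. It is an
\emph{embedding} if it maps oids injectively to oids. Two queries are
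\emph{oid-equivalent} if on every legal instance their results are equal
up to a bijective renaming of oids.

\subsection{Logical equivalence and universal solutions}

Let $J$ be an ordinary instance over $\{T\}$. The pair $(I,J)$
\emph{satisfies} $Q$ if some interpretation of $f$ makes the rule true.
Equivalently, for every group $G$ of $Q$ on $I$ there is a $w$ such that
$T(\bar c,w)\in J$ for all $\bar c\in G$. We say that $Q$ \emph{entails}
$Q'$ if every pair $(I,J)$ with $I$ legal that satisfies $Q$ also
satisfies $Q'$. \emph{Logical equivalence} is entailment in both
directions.

Thus $Q$ entails $Q'$ if and only if, on every legal instance, each group
of $Q'$ is contained in a group of $Q$. The if-direction is immediate. For
the other direction, take for $J$ the result $Q(I)$ with its oids replaced
by distinct fresh constants.

A \emph{universal solution} for $Q$ and $I$ is an extended instance with
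oid-homomorphisms both to and from $Q(I)$. Reading oids as nulls, this is
the usual notion from data exchange \cite{core,sotgd}. Logically
equivalent queries have the same maximal groups and the same universal
solutions on every legal instance. We write $\mu(Q,I)$ for the least
number of oids in a universal solution.

\begin{lemma}\label{lem:mu}
$\mu(Q,I)$ is the number of maximal groups of $Q$ on $I$.
\end{lemma}
\begin{proof}
Keeping from $Q(I)$ one oid for each maximal group gives a universal
solution. Conversely, let $J$ be universal. A composition
$Q(I)\to J\to Q(I)$ of oid-homomorphisms sends an oid with a maximal group
to an oid with the same group. Hence oids with different maximal groups
have different images in $J$, and these images are not constants.
\end{proof}

The solution with one oid per maximal group is the \emph{core} of $Q(I)$
\cite{core}.

\begin{table}
\centering
\begin{tabular}[t]{|ll|}
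\multicolumn{2}{c}{Author}\\\hline
$p_1$&ann\\ $p_2$&ann\\\hline
\end{tabular}\qquad
\begin{tabular}[t]{|ll|}
\multicolumn{2}{c}{Referee}\\\hline
$p_1$&rob\\ $p_2$&rob\\ $p_2$&sue\\\hline
\end{tabular}\qquad
\begin{tabular}[t]{|ll|}
\multicolumn{2}{c}{Dossier}\\\hline
$p_1$&$f(\mathrm{ann},\mathrm{rob})$\\
$p_2$&$f(\mathrm{ann},\mathrm{rob})$\\
$p_2$&$f(\mathrm{ann},\mathrm{sue})$\\\hline
\end{tabular}
\caption{A source instance and the result of the Dossier query.}
\label{tab:dossier}
\end{table}

\begin{example}
On the source instance $I$ of Table~\ref{tab:dossier}, the query $Q$ from
the Introduction creates two oids, with groups $\{p_1,p_2\}$ and
$\{p_2\}$. The query $Q'$ creates four oids, and $\mu(Q,I)=1$.
\end{example}

\section{A normal form for logical equivalence}\label{sec:lean}

\subsection{Regions and stars}

Call $Q$ \emph{prepared} if $B$ is legal, $Z$ is closed in $B$, and $\bar z$
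has no repetitions. Every sifo CQ is oid-equivalent to a prepared one.
Indeed, first chase $Q$ with $\Sigma$, identifying variables in body and
head until the body is legal. This does not change the result on legal
instances. Then replace $\bar z$ by an enumeration of $\cl_B(Z)$, which by
Lemma~\ref{lem:fd}(a) merely renames the oids.

A \emph{path} in an instance is a nonempty sequence of elements in which
consecutive elements occur together in a fact. Repetitions are allowed,
so homomorphisms map paths to paths. For $Y\subseteq\var B$, let $\reg(Y)$
be the set of variables reachable from $X$ by a path in $B$ that avoids
$Y$.

\begin{definition}
The \emph{region} of $Q$ is $C=\reg(Z)$. The \emph{boundary} $\bd$ of $Q$
consists of the variables outside $C$ that belong to $X$ or share an atom
with a variable of $C$.
\end{definition}

We will often use the following immediate properties. We have
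$C\cap Z=\emptyset$ and $\bd\subseteq Z$. An atom that meets $C$ has all its
variables in $C\cup\bd$. Every path from $X$ to a variable outside $C$
meets $\bd$.

\begin{definition}
Let $Q$ be prepared. Its \emph{star} $S$ with $L$ branches is obtained by
gluing $L$ copies of $B$ along $\var B-C$. The $l$th copy of a variable
$u$ is written $u^l$, so $u^l=u$ for $u\notin C$. The sets $C^1,\dots,C^L$
are the \emph{branches}, and $s:S\to B$ is the homomorphism $u^l\mapsto u$.
\end{definition}

\begin{lemma}\label{lem:star}
The star $S$ is legal, and $\adom S-C^l$ is closed in $S$ for each $l$.
The tuples $\bar x^1,\dots,\bar x^L$ lie in one group of $Q$ on $S$.
\end{lemma}
\begin{proof}
Suppose that, for some FD, an atom of $B$ has its right-hand entry in $C$
and its left-hand entries outside $C$. The latter then lie in
$\bd\subseteq Z$. As $Z$ is closed, the right-hand entry lies in $Z$, a
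contradiction. So $\var B-C$ is closed, and $S$ is legal by
Lemma~\ref{lem:fd}(b). Every fact meeting $C^l$ is the $l$th copy of an
atom, so $\adom S-C^l$ is closed for the same reason. Finally, the
matchings $u\mapsto u^l$ all agree on $Z$.
\end{proof}

\subsection{Separating homomorphisms}

In \cite[Section~5]{bntv}, entailment is characterized by a homomorphism
together with a join dependency. We need a version of this criterion that
is stated in terms of paths and allows FDs. Its proof adapts the coloring
argument given there.

\begin{definition}
A homomorphism $h:B\to B'$ is a \emph{separating homomorphism} $Q\to Q'$
if $h(\bar x)=\bar x'$ and every path in $B$ from $X$ to $Z$ meets
$h^{-1}(Z')$.
\end{definition}

Separating homomorphisms compose, because $h$ maps an initial segment of
each path from $X$ to $Z$ to a path from $X'$ to $Z'$. Moreover, a path
from $X$ that avoids $h^{-1}(Z')$ must avoid $Z$, so
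\begin{equation}\label{eq:reg}
\reg(h^{-1}(Z'))\subseteq C.
\end{equation}

\begin{lemma}\label{lem:fold}
Let $Q'$ be prepared, with a star $S'$ and projection $s:S'\to B'$. Let
$\kappa:B\to S'$ be a matching such that $\kappa(\bar x)=\bar x'^l$ and
$\kappa(Z)$ misses $C'^l$. Then $s\circ\kappa$ is a separating homomorphism
$Q\to Q'$.
\end{lemma}
\begin{proof}
Clearly $s(\kappa(\bar x))=\bar x'$. On a path from $X$ to $Z$, let $u$ be
the first variable with $\kappa(u)\notin C'^l$. Then $\kappa(u)$ either
occurs in $\bar x'^l$ or shares a fact with an element of $C'^l$. In both
cases $\kappa(u)\in\bd'\subseteq Z'$, so $s(\kappa(u))\in Z'$.
\end{proof}

\begin{proposition}\label{prop:entail}
Let $Q'$ be prepared. Then $Q$ entails $Q'$ if and only if there is a
separating homomorphism $Q\to Q'$.
\end{proposition}
\begin{proof}
Let $h$ be separating and put $Y=\reg(h^{-1}(Z'))$. Fix a matching
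$\beta_0:B'\to I$, and let $\beta:B'\to I$ be any matching that agrees with
$\beta_0$ on $Z'$. Define $\gamma$ to be $\beta\circ h$ on $Y$ and
$\beta_0\circ h$ elsewhere. A variable outside $Y$ that is distinguished, or
that shares an atom with a variable of $Y$, lies in $h^{-1}(Z')$, where the
two mappings agree. Hence $\gamma$ is a matching and
$\gamma(\bar x)=\beta(\bar x')$. By \eqref{eq:reg} we have
$\gamma(\bar z)=\beta_0(h(\bar z))$, which does not depend on $\beta$. So the
group of $f'(\beta_0(\bar z'))$ is contained in a group of $Q$.

Conversely, suppose that $Q$ entails $Q'$, and take the star $S'$ with
$|Z|+1$ branches. By Lemma~\ref{lem:star} there are matchings
$\kappa_l:B\to S'$ with $\kappa_l(\bar x)=\bar x'^l$ that all agree on $Z$.
Their common image of $Z$ misses some branch, and Lemma~\ref{lem:fold}
applies.
\end{proof}

\subsection{Lean queries}

\begin{definition}
A prepared query $Q$ is \emph{lean} if $Z=\cl_B(\bd)$ and every separating
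homomorphism $Q\to Q$ is injective.
\end{definition}

\begin{lemma}[Existence]\label{lem:exist}
Every sifo CQ is logically equivalent to a lean one.
\end{lemma}
\begin{proof}
Prepare the query, and apply the following steps as long as possible.
\begin{description}
\item[Trim.] If $Z\neq\cl_B(\bd)$, replace $Z$ by its subset $\cl_B(\bd)$.
\item[Fold.] If $e:Q\to Q$ is separating and not injective, replace $B$ by
$e(B)$ and $Z$ by $Z\cap\var{e(B)}$.
\end{description}
Both steps keep the query prepared and decrease $|\var B|+|Z|$. They
preserve logical equivalence by Proposition~\ref{prop:entail}. For Trim,
the identity is separating in both directions, since every path from $X$
to $Z$ meets $\bd$. For Fold, $e$ is separating from the old query to the
new one, and the inclusion is separating in the other direction.
\end{proof}

\begin{lemma}[Uniqueness]\label{lem:unique}
Let $Q$ and $Q'$ be lean, and let $h:Q\to Q'$ and $h':Q'\to Q$ be
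separating. Then $h$ is an isomorphism from $B$ to $B'$ with $h(C)=C'$,
$h(\bd)=\bd'$ and $h(Z)=Z'$.
\end{lemma}
\begin{proof}
Both compositions are separating, hence injective. So $h$ and $h'$ are
injective on variables and on atoms, and by finiteness they are
isomorphisms. Therefore $h^{-1}(C')=\reg(h^{-1}(Z'))$, which is contained
in $C$ by \eqref{eq:reg}. Symmetrically $|C|\le|C'|$, so $h(C)=C'$. The
boundary is determined by $B$, $X$ and $C$, and the set of creation
variables is its closure. Hence $h$ preserves these as well.
\end{proof}

Combining the above, we obtain:

\begin{theorem}\label{thm:lean}
Every sifo CQ $Q$ is logically equivalent to a lean query $Q^*$, which is
unique up to the names of the variables and of the function symbol, and
the order of the Skolem arguments. Two sifo CQs are logically equivalent
if and only if their lean forms are oid-equivalent.
\end{theorem}
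\begin{proof}
The first statement follows from Proposition~\ref{prop:entail} and the two
lemmas. It implies the only-if direction of the second. For the
if-direction, oid-equivalent queries have the same groups.
\end{proof}

We call $Q^*$ the \emph{lean form} of $Q$.

\begin{example}
The query $Q$ from the Introduction is lean, with $C=\{p\}$ and
$\bd=\{a,r\}$. It is obtained from $Q'$ by folding $r'$ onto $r$. This fold
would be forbidden if creation variables were treated as ordinary head
variables. Neither can they be treated as ordinary body variables:
$$T(x,f(z))\gets R(x,z),R(x,y),U(y)$$
is lean, because the homomorphism sending $z$ to $y$ is not separating.
\end{example}

All our lower bounds use leanness through the next lemma.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $Q$ be lean and let $S$ be a star of $Q$. Let $\kappa:B\to S$ be a
matching such that $\kappa(\bar x)=\bar x^l$ and $\kappa(Z)$ misses $C^l$.
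Then $e=s\circ\kappa$ is an automorphism of $B$ with $e(C)=C$ and
$e(\bd)=\bd$, and $\kappa(u)=e(u)^l$ for every variable $u$.
\end{lemma}
\begin{proof}
The claims about $e$ follow from Lemmas \ref{lem:fold}
and~\ref{lem:unique}, taking the identity for $h'$. If $u\notin C$, then
$e(u)\notin C$, so $\kappa(u)=e(u)$. If $u\in C$, take a path from $X$ to $u$
inside $C$. Its image under $\kappa$ starts in $C^l$ and stays within the
branches. No fact meets two branches, so $\kappa(u)\in C^l$.
\end{proof}

\section{Optimality among positive programs}\label{sec:positive}

We now compare the lean form with other programs. Rather than fixing a
syntax for them, we assume only one semantic property.

\begin{definition}
A \emph{positive program} is a function $P$ that assigns to each legal
instance $I$ an extended instance $P(I)$ over $\{T\}$, with all constants
taken from $\adom I$, such that
$$g(P(I))\subseteq P(I')$$
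for every homomorphism $g:I\to I'$ between legal instances. Here $g$ is
also applied inside terms. We say that $P$ \emph{implements} $Q$ if $P(I)$
is a universal solution for $Q$ and $I$, for every legal $I$.
\end{definition}

Any set of Horn rules with Skolem terms defines a positive program,
provided that it mentions no constants and its results are finite. This
allows unions, recursion, auxiliary predicates, and shared or nested
function symbols. The chase of a second-order tuple-generating dependency
(SO-tgd) is also a positive program, and it returns universal solutions
\cite{sotgd}. So every SO-tgd that is logically equivalent to $Q$
implements $Q$ through its chase.

The terms produced by a positive program have bounded size. Indeed, every
instance maps homomorphically to the legal instance $I_1$ consisting of
all facts over one constant. This mapping preserves the shape of terms,
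and $P(I_1)$ is finite.

The key point is that some term of $P$ must determine the whole boundary.

\begin{lemma}\label{lem:term}
Let $Q$ be lean and let $P$ be a positive program implementing $Q$. There
are a star $S$ of $Q$ and an oid $t$ of $P(S)$, with set of constants $D$,
such that
\begin{enumerate}
\item[(a)] $T(\bar x^l,t)\in P(S)$ for some branch $C^l$ disjoint from $D$;
\item[(b)] $\bd\subseteq\cl_S(D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d$ bound the number of constants in a term produced by $P$, and let
$S$ have $d+|Z|+1$ branches. By Lemma~\ref{lem:star} and the
oid-homomorphism $Q(S)\to P(S)$, there is a term $t$ with
$T(\bar x^l,t)\in P(S)$ for all $l$. It is not a constant, since $P(S)$ maps
back to $Q(S)$, whose last column contains only oids. As $|D|\le d$,
property (a) holds.

For (b), put $E=\cl_S(D)$ and glue two copies of $S$ along $E$. The
resulting instance $S_2$ is legal. Let $g_1,g_2:S\to S_2$ be the mappings
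onto the two copies, and let $p:S_2\to S$ be the projection. Since
$g_1(t)=g_2(t)$, all tuples $g_j(\bar x^l)$ occur with one and the same oid
in $P(S_2)$. The same is then true in $Q(S_2)$. So there are matchings
$\gamma_{j,l}:B\to S_2$, all agreeing on $Z$, with
$$\gamma_{j,l}(\bar x)=g_j(\bar x^l).$$

Choose $l$ such that $C^l$ misses both $D$ and the common image of $Z$ under
the mappings $p\circ\gamma_{j,l}$. By Lemma~\ref{lem:star}, $C^l$ also misses
$E$. By Lemma~\ref{lem:rigid} there are automorphisms $e_1,e_2$ of $B$,
preserving $C$ and $\bd$, such that $p(\gamma_{j,l}(u))=e_j(u)^l$ for all $u$.
They agree on $Z$.

Suppose that $z\in\bd-E$. Take $y\in\bd$ with $e_1(y)=e_2(y)=z$, and a path
from $X$ to $y$ all of whose variables but the last lie in $C$. Under
$p\circ\gamma_{j,l}$ this path is mapped into $C^l\cup\{z\}$, which misses $E$.
Its image under $\gamma_{j,l}$ therefore starts in the $j$th copy of $S$ and
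never visits a shared element. So it stays in that copy, and
$\gamma_{j,l}(y)=g_j(z)$. But $g_1(z)\neq g_2(z)$, whereas $\gamma_{1,l}$ and
$\gamma_{2,l}$ agree on $y\in Z$. This contradiction proves~(b).
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $P$ be a positive program implementing the sifo CQ $Q$. For every
legal instance $I$ there is an embedding of $Q^*(I)$ into $P(I)$. In
particular, $P(I)$ has at least as many oids, and at least as many facts,
as $Q^*(I)$.
\end{theorem}
\begin{proof}
We may assume $Q=Q^*$. Take $S$, $t$, $D$ and $l$ from
Lemma~\ref{lem:term}. For each oid $o$ of $Q(I)$, fix a matching
$\alpha_o:B\to I$ with $o=f(\alpha_o(\bar z))$, and put
$$\iota(o)=(\alpha_o\circ s)(t).$$
This is an oid of $P(I)$, because $\alpha_o\circ s:S\to I$ is a homomorphism.

To see that $\iota$ is injective, let $\iota(o)=\iota(o')$. Then
$\alpha_o\circ s$ and $\alpha_{o'}\circ s$ agree on $D$. By
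Lemmas \ref{lem:fd}(a) and~\ref{lem:term}(b) they agree on $\bd$. So
$\alpha_o$ and $\alpha_{o'}$ agree on $\cl_B(\bd)=Z$, and $o=o'$.

To see that facts are preserved, let $\beta:B\to I$ be any matching with
$f(\beta(\bar z))=o$. Define $g$ to be $\beta\circ s$ on $C^l$ and
$\alpha_o\circ s$ on the rest of $S$. Since $\beta$ and $\alpha_o$ agree on
$\bd$, this is a homomorphism $S\to I$ with $g(\bar x^l)=\beta(\bar x)$. Since
$D$ misses $C^l$, we have $g(t)=\iota(o)$. Applying $g$ to the fact
$T(\bar x^l,t)$ gives $T(\beta(\bar x),\iota(o))\in P(I)$.
\end{proof}

When $\Sigma=\emptyset$, we call the number $k$ of creation variables of
$Q^*$ the \emph{essential arity} of $Q$. In this case
Lemma~\ref{lem:term}(b) reads $Z\subseteq D$, which gives the following.

\begin{corollary}\label{cor:arity}
Let $\Sigma=\emptyset$ and let $Q$ have essential arity $k$. Every positive
program implementing $Q$ produces, on some instance, a term with at least
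$k$ distinct constants. In particular, $k$ is the least Skolem arity of a
sifo CQ logically equivalent to $Q$.
\end{corollary}

\section{The size of smallest universal solutions}\label{sec:size}

An algorithm that compares groups can discard oids that the lean form
keeps, as in Table~\ref{tab:dossier}. In this section we show that all such
savings can be cancelled by a logarithmic enlargement of the source.

\subsection{Making groups incomparable}

The idea is to spread the matchings over the branches of a star, so that
each oid can be recognized from the branches on which it is present.

\begin{lemma}\label{lem:spread}
Let $Q$ be lean and let $I$ be legal. Let $\A$ be a set of $m\geq1$
matchings $B\to I$ that are pairwise different on $Z$. For an atom
$A\in B$, put $n_A=|\{\alpha(A)\mid\alpha\in\A\}|$. There are a number
$L=O(\log(m+1))$ and a legal instance $I'$ such that $\mu(Q,I')\ge m$ and
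$$|I'|\ \le\ L\sum_{A\text{ meets }C}n_A\ +\sum_{A\text{ misses }C}n_A.$$
Every constant of $I'$ is a pair $(\alpha(u),u^l)$ with $\alpha\in\A$,
$u\in\var B$ and $l\le L$.
\end{lemma}
\begin{proof}
For $\alpha\in\A$ put $U_\alpha=\{(\alpha(z),z)\mid z\in\bd\}$, and let $W$ be
the union of these sets. They are pairwise different, by
Lemma~\ref{lem:fd}(a) and $Z=\cl_B(\bd)$. We choose subsets $W_1,\dots,W_L$
of $W$ such that, for every $\alpha\in\A$:
\begin{enumerate}
\item[(i)] more than $|Z|$ indices $l$ satisfy $U_\alpha\subseteq W_l$;
\item[(ii)] for each $w\in W-U_\alpha$, more than $|Z|$ indices $l$ satisfy
$U_\alpha\subseteq W_l$ and $w\notin W_l$.
\end{enumerate}
A uniformly random subset of $W$ contains $U_\alpha$ and omits $w$ with
probability $2^{-|\bd|-1}$. There are at most $|\bd|m^2$ pairs
$(\alpha,w)$. By the union bound, some list of $O(\log(m+1))$ subsets serves
every pair at least once. Adding $W$ itself, and repeating each member
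$|Z|+1$ times, gives (i) and~(ii).

Let $S$ be the star with $L$ branches. Write $\alpha^l(u)=(\alpha(u),u^l)$
and define
$$I'=\bigcup\{\alpha^l(B)\mid\alpha\in\A,\ U_\alpha\subseteq W_l\}.$$
The size bound is clear. The two projections are homomorphisms to the
legal instances $I$ and $S$, so $I'$ is legal. We call the second component
of a constant its \emph{tag}. By construction:
\begin{enumerate}
\item[($*$)] If a fact of $I'$ has an entry with tag in $C^l$, then all its
entries with tag in $\bd$ belong to $W_l$.
\end{enumerate}

For fixed $\alpha$, the matchings $\alpha^l$ with $U_\alpha\subseteq W_l$ agree
on $Z$. So the set
$G_\alpha=\{\alpha^l(\bar x)\mid U_\alpha\subseteq W_l\}$ is contained in a
group. Let $\gamma:B\to I'$ be any matching such that the group of
$f(\gamma(\bar z))$ contains $G_\alpha$. We claim that $\gamma(\bd)=U_\alpha$.

Call $l$ \emph{good} if $U_\alpha\subseteq W_l$ and no element of $\gamma(Z)$
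has its tag in $C^l$. The second requirement excludes at most $|Z|$ indices.
For good $l$ there is a matching $\gamma_l$ that agrees with $\gamma$ on $Z$
and satisfies $\gamma_l(\bar x)=\alpha^l(\bar x)$. Lemma~\ref{lem:rigid},
applied to the tags, shows that the tags of $\gamma_l(C)$ lie in $C^l$ and
that the set of tags of $\gamma_l(\bd)=\gamma(\bd)$ is $\bd$. A good index
exists by (i). Hence $\gamma(\bd)$ is a subset of $W$ with $|\bd|$ elements,
and it suffices to show $\gamma(\bd)\subseteq U_\alpha$.

Suppose that $w=\gamma(z)\notin U_\alpha$ for some $z\in\bd$. By (ii) there is
a good $l$ with $w\notin W_l$. If $z\in X$, then
$w=\gamma_l(z)=\alpha^l(z)\in U_\alpha$, a contradiction. Otherwise $z$ occurs
in an atom $A$ that meets $C$. Then ($*$), applied to $\gamma_l(A)$, gives
$w\in W_l$, again a contradiction. This proves the claim.

Consequently no group contains $G_\alpha$ and $G_{\alpha'}$ for
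$\alpha\neq\alpha'$. Each $G_\alpha$ is contained in some maximal group, so
$\mu(Q,I')\ge m$ by Lemma~\ref{lem:mu}.
\end{proof}

\begin{theorem}\label{thm:log}
For every sifo CQ $Q$ there is a constant $c$ with the following property.
For each legal instance $I$ with $N\ge2$ facts there is a legal instance
$I'$ with at most $cN\log N$ facts, such that every universal solution for
$Q$ and $I'$ has at least as many oids as $Q^*(I)$.
\end{theorem}
\begin{proof}
We may assume that $Q=Q^*$ and that $Q(I)$ is nonempty. Apply
Lemma~\ref{lem:spread} with one matching for each oid of $Q(I)$. We have
$n_A\le N$ and $m\le N^{|B|}$.
\end{proof}

\subsection{Orders of growth}

From now on we assume $\Sigma=\emptyset$, so that $Z=\bd$ in a lean query.
Measured by the number of constants, growth is governed by the essential
arity.

\begin{corollary}\label{cor:domain}
Let $\Sigma=\emptyset$ and let $Q$ have essential arity $k$. The maximum of
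$\mu(Q,I)$ over instances with at most $n$ constants is $\Theta(n^k)$.
\end{corollary}
\begin{proof}
We may assume that $Q$ is lean, and then the upper bound is clear. Let $\A$
consist of all $q^k$ valuations that map $Z$ into $\{1,\dots,q\}$ and all
other variables to~$1$, and let $I=\bigcup_{\alpha\in\A}\alpha(B)$. The
instance $I'$ of Lemma~\ref{lem:spread} has $kq+O(\log(q+1))$ constants.
\end{proof}

The answer is more delicate when we measure by the number of facts. Let
$\mu_Q(N)$ be the maximum of $\mu(Q,I)$ over instances with at most $N$
facts. Since $\mu_Q=\mu_{Q^*}$, it suffices to consider lean queries.

A \emph{cover} assigns weights $w_A\ge0$ to the atoms of $B$ so that, for
each $z\in Z$, the atoms containing $z$ have total weight at least~1. Let
$\rho$ be the least total weight of a cover. Let $\tau$ be the largest total
weight that a cover of weight $\rho$ gives to the atoms meeting $C$. Note
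that $\rho=0$ if $Z$ is empty, and $\rho\geq1$ otherwise.

We use the bound of Atserias, Grohe and Marx \cite{agm}: if $w$ is a cover,
and $r_A$ is a relation over $\var A\cap Z$ for each atom $A$ of positive
weight, then the natural join of these relations has at most
$\prod_A|r_A|^{w_A}$ tuples.

\begin{definition}
A lean query is \emph{direct} if every atom that meets both $C$ and $Z$
contains all distinguished variables.
\end{definition}

For example, suppose that a query has one distinguished variable $x$ and
that all its other variables are creation variables. Then $C\subseteq\{x\}$.
Neither Trim nor Fold enlarges the region, so its lean form is direct.

\begin{theorem}\label{thm:growth}
Let $\Sigma=\emptyset$ and let $Q$ be lean.
\begin{enumerate}
\item $\mu_Q(N)\le N^\rho$ and $\mu_Q(N)=\Omega(N^\rho/\log^\tau N)$.
\item If $\rho\le1$, then $\mu_Q(N)=\Theta(N^\rho)$.
\item If $\rho>1$ and $Q$ is direct, then
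$\mu_Q(N)=\Theta(N^\rho/\log^\tau N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $I$ have at most $N$ facts. Let $r_A$ consist of the restrictions to
$\var A\cap Z$ of the matchings of $\{A\}$ in $I$. Then $|r_A|\le N$, and the
oids of $Q(I)$ correspond to distinct tuples of the join of these relations.
This gives the upper bound.

For the lower bound, let $M$ be large. Put $b_A=\log M-\log\log M$ if $A$
meets $C$, and $b_A=\log M$ otherwise. Consider the linear program
$$\text{maximize }\sum_{z\in Z}v_z\quad\text{subject to}\quad v\ge0,\quad
\sum_{z\in\var A\cap Z}v_z\le b_A\ \ (A\in B).$$
By duality, its value is the minimum of $\sum_Ab_Aw_A$ over all covers. This
minimum is attained at one of the finitely many vertices of the polyhedron
of covers, which does not depend on $M$. A vertex of weight $\rho$ has value
at least $\rho\log M-\tau\log\log M$, and for large $M$ so does every vertex
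of greater weight.

Take an optimal $v$. Let $\A$ consist of all valuations that map each
$z\in Z$ into $\{1,\dots,\lfloor2^{v_z}\rfloor\}$ and all other variables
to~$1$, and let $I=\bigcup_{\alpha\in\A}\alpha(B)$. Then $n_A\le2^{b_A}$ and
$$2^{-|Z|}M^\rho/\log^\tau M\ \le\ |\A|\ \le\ M^{|Z|}.$$
In Lemma~\ref{lem:spread} we thus have $L=O(\log M)$ and $|I'|=O(M)$. It
remains to take for $M$ a sufficiently small constant multiple of $N$.

(2) For $\rho=0$ this follows from (1). For $\rho=1$ the set $Z=\bd$ is
nonempty, so a path connects $X$ to $Z$. Take $\lfloor N/|B|\rfloor$ disjoint
copies of $B$. Every matching maps this path into a single copy. Hence no
group contains two of the copies of $\bar x$, and there are $\Omega(N)$
maximal groups.

(3) Fix a cover $w$ of weight $\rho$ that attains $\tau$. By minimality, every
atom of positive weight meets $Z$. Let $B_1$ be the set of atoms of positive
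weight that meet $C$. Each of them contains $X$, because $Q$ is direct.

Let $I$ have at most $N$ facts. For $A\in B_1$ and $a\in r_A$, define
$$\sigma(A,a)=\{\alpha(\bar x)\mid
\alpha:\{A\}\to I\text{ and $\alpha$ extends }a\}.$$
Then $\sum_a|\sigma(A,a)|\le N$ for each $A$. The group of any oid whose
arguments extend $a$ is a subset of $\sigma(A,a)$. Put
$\delta=\frac{\rho-1}2\log N$, and call $(A,a)$ \emph{light} if
$|\sigma(A,a)|\le\delta$.

The oids that extend a light pair have, between them, at most
$$|B|\cdot N\cdot2^\delta=|B|\cdot N^{(\rho+1)/2}$$
different groups. To count the other oids, delete the light tuples from
$r_A$ for each $A\in B_1$. At most $N/\delta$ tuples remain in each of these
relations, so the join now has at most $N^\rho/\delta^\tau$ tuples. As
$(\rho+1)/2<\rho$, there are $O(N^\rho/\log^\tau N)$ different groups in all.
\end{proof}

\begin{example}\label{ex:tight}
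The Dossier query is direct, with $\rho=\tau=2$. Hence
$$\mu_Q(N)=\Theta(N^2/\log^2N).$$
The query itself creates $\lfloor N/2\rfloor^2$ oids when a single paper has
$\lfloor N/2\rfloor$ authors and as many referees. To force this many oids in
every universal solution, a source therefore needs $\Omega(N\log N)$ facts.
So the logarithm in Theorem~\ref{thm:log} cannot be replaced by any function
in $o(\log N)$.
\end{example}

\begin{example}
The exponent of the logarithm can be fractional. The query
$$T(x,f(z_1,z_2,z_3))\gets R_1(x,z_1,z_2),R_2(x,z_3),R_3(z_1,z_3),R_4(z_2,z_3)$$
is lean and direct. Adding the three cover constraints gives
$2w_1+w_2+2w_3+2w_4\ge3$. It follows that the only optimal cover is
$(\frac12,0,\frac12,\frac12)$. Thus $\rho=\frac32$ and $\tau=\frac12$, and
$\mu_Q(N)=\Theta(N^{3/2}/\sqrt{\log N})$.
\end{example}

\begin{example}\label{ex:indirect}
Directness cannot be omitted. The lean query
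$$T(x_1,x_2,f(z_1,z_2))\gets R_1(x_1,z_1),R_2(x_2,z_2)$$
also has $\rho=\tau=2$. But taking identity relations for $R_1$ and $R_2$
shows that $\mu_Q(N)=\Theta(N^2)$.
\end{example}

\section{Computational complexity}\label{sec:complexity}

We continue to assume $\Sigma=\emptyset$. As one expects from classical query
minimization, finding the lean form is hard.

\begin{proposition}
Let $\Sigma=\emptyset$. Deciding whether a sifo CQ has essential arity at most
$k$ is NP-complete, already for $k=3$.
\end{proposition}
\begin{proof}
The lean form arises by deleting atoms and Skolem arguments. So we can guess
such a subquery with at most $k$ creation variables, together with separating
homomorphisms in both directions. These can be checked by graph reachability.
The test is correct by Proposition~\ref{prop:entail} and
Corollary~\ref{cor:arity}.

For hardness, let $H$ be the disjoint union of a given loop-free graph and a
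triangle, and let $\bar v$ list its vertices. Take the head $T(x,f(\bar v))$,
an atom $R(x,v)$ for each vertex, and atoms $E(u,v)$ and $E(v,u)$ for each
edge. If $H$ is 3-colorable, the query folds onto the triangle. Conversely,
after any sequence of folds, all variables other than $x$ are creation
variables adjacent to $x$, so Trim never applies. If the lean form has at most
three creation variables, then $H$ maps homomorphically to a subgraph with at
most three vertices, and so is 3-colorable.
\end{proof}

Nevertheless, a small lean form can be exploited without being found. We rely
on two known results about finite relational structures. The treewidth of a
structure is that of the graph connecting elements that occur together in a
fact.
\begin{itemize}
\item Dalmau, Kolaitis and Vardi \cite{dkv}: for each $t$ there is a
polynomial-time test, the existential $(t+1)$-pebble game, that correctly
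decides whether $F$ maps homomorphically to $H$ whenever $F$ is
homomorphically equivalent to a structure of treewidth at most~$t$.
\item Grohe \cite{grohe}: let $\mathcal F$ be a recursively enumerable class
of structures of bounded arity whose cores have unbounded treewidth. Then
deciding whether $F\in\mathcal F$ maps homomorphically to $H$ is W[1]-hard,
with the size of $F$ as parameter.
\end{itemize}
In the pebble test we may \emph{pin} an element of $F$ to an element of $H$, by
marking both with a fresh unary predicate.

\begin{theorem}\label{thm:dichotomy}
Fix the source schema and the head predicate, and let $\Sigma=\emptyset$. Let
$\mathcal Q$ be a recursively enumerable class of sifo CQs. Assuming
$\mathrm{FPT}\neq\mathrm{W}[1]$, the following are equivalent:
\begin{enumerate}
\item The lean forms of the queries in $\mathcal Q$ have boundedly many
creation variables and bodies of bounded treewidth.
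\item Given $Q\in\mathcal Q$ and $I$, the core of $Q(I)$ can be computed, up to
renaming of oids, in time polynomial in the sizes of $Q$ and $I$.
\item Given $Q\in\mathcal Q$ and $I$, some universal solution can be computed in
time polynomial in the sizes of $Q$ and $I$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (2) implies (3).

\emph{(1) implies (2).} Let $k$ and $t$ be the two bounds. All tests below are
pebble tests for treewidth $t+k$. By the construction of the lean form we may
assume $B^*\subseteq B$ and $Z^*\subseteq Z$. A separating homomorphism
$Q\to Q^*$ restricts to a separating homomorphism $Q^*\to Q^*$, which is an
automorphism. Composing with its inverse gives a homomorphism $B\to B^*$ that
is the identity on $B^*$.

For each tuple $\bar y$ of at most $k$ variables from $Z$, and each tuple
$\bar a$ over $\adom I$ of the same length, we form a \emph{candidate}. It is
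the set of all $\bar c$ for which the test accepts $B$ and $I$ with $\bar x$
pinned to $\bar c$ and $\bar y$ pinned to $\bar a$. As the arity of $T$ is fixed,
all candidates are computed in polynomial time. For $\bar y=\bar z^*$, the
pinned $B$ is homomorphically equivalent to the pinned $B^*$, so the test is
correct. Hence every group of $Q^*$ is a candidate.

Next we discard the candidates that are empty or not contained in a group. For
a nonempty candidate $G$, glue $|G|$ copies of $B$ along $Z$, one for each
$\bar c\in G$, and pin the corresponding copy of $\bar x$ to $\bar c$. The
resulting structure $B_G$ maps to the pinned $I$ exactly when $G$ is contained
in a group. Define $B^*_G$ likewise from $Q^*$. In any instance, a set of tuples
is contained in a group of $Q$ exactly when it is contained in a group of $Q^*$.
So $B_G$ and $B_G^*$ map to the same structures, and are therefore
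homomorphically equivalent. Adding $Z^*$ to all bags of tree decompositions of
the copies shows that $B^*_G$ has treewidth at most $t+k$. Thus the test is
correct on $B_G$.

The maximal remaining candidates are exactly the maximal groups. We output one
oid for each.

\emph{(3) implies (1).} Over the fixed schema, the size of an instance with $n$
constants is bounded by a fixed polynomial in $n$. By
Corollary~\ref{cor:domain}, a polynomial bound on the output therefore bounds
the essential arity.

Suppose that the treewidth is unbounded. For $Q\in\mathcal Q$, let $F_Q$ be $B^*$
expanded with a fact $M_u(u)$ for each variable $u$, where the $M_u$ are fresh
unary predicates. These structures are cores, and they form a class to which
Grohe's theorem applies. Given such a structure and a structure $H$, we find a
corresponding $Q$ by enumeration, in time depending only on the parameter. Use
the star of $Q^*$ with $|Z^*|+1$ branches. Let $I$ consist of the facts
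$$R((a_1,u_1^l),\dots,(a_r,u_r^l))$$
for all branches $l$, all $R(\bar u)\in B^*$, and all $R(\bar a)\in H$ such that
$M_{u_i}(a_i)\in H$ for each $i$. As before, second components are called tags.

We claim that $F_Q$ maps to $H$ if and only if some group of $Q^*$ on $I$
contains, for every $l$, a tuple with tags $\bar x^l$. If $\varphi:F_Q\to H$, the
matchings $u\mapsto(\varphi(u),u^l)$ provide such a group. Conversely, the tags
of the arguments of an oid with such a group miss some branch $C^l$.
Lemma~\ref{lem:rigid} then yields a matching $\gamma$ in which each $\gamma(u)$
has tag $e(u)^l$, for an automorphism $e$ of $B^*$. The first component of
$\gamma\circ e^{-1}$ is a homomorphism $F_Q\to H$.

Tuples of constants share an oid in one universal solution exactly when they do
so in all. So the condition in the claim can be checked in polynomial time on
any universal solution. Hence (3) would make a W[1]-hard problem
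fixed-parameter tractable.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have seen that the sifo CQs expressing a given mapping contain a best
member, and that this member also determines, up to a logarithmic change of
input size, what any method can achieve in the worst case. We conclude by
relating these results to earlier work and indicating their limits.

\paragraph{Query minimization}
The two steps leading to the lean form have well-known ancestors. Fold is the
minimization of Chandra and Merlin \cite{cm}, restricted to separating
homomorphisms. Trim corresponds to DeHaan's removal of redundant index
variables from nested queries \cite{dehaan}, which is the closest normal form
that we know. His equivalence for sets preserves the set of all groups, so it
distinguishes the queries $Q$ and $Q'$ of the Introduction. Containment of each
group in a group is the notion of simulation of Levy and Suciu \cite{ls}, whose
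test also uses extra copies of a query body. Minimization has further been
studied for XQuery with grouping \cite{next} and for source-to-target tgds
\cite{gps}. These works compare queries within one language. To our knowledge,
the comparison with all positive programs and with all universal solutions has
not been made before.

\paragraph{Cores and size bounds}
Fagin, Kolaitis and Popa \cite{core} identified the core as the smallest
universal solution. Ten Cate et al.\ \cite{laconic} rewrite source-to-target
tgds, using negation and order, so that the chase returns the core itself. For
sifo CQs, Theorem~\ref{thm:optimal} identifies the best that can be done
without such features, and Theorem~\ref{thm:log} limits what they can save in
the worst case. The exponent $\rho$ and the product instances behind it come
from the size bounds for conjunctive queries \cite{agm,glvv}. Sharing a
subresult according to the variables on which it depends is also the principle
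of the factorized representations of Olteanu and Z\'avodn\'y \cite{oz}. The
product instances alone give no lower bound on cores: for the Dossier query,
all their oids have the same group. Lemma~\ref{lem:spread} overcomes this with
a superimposed code \cite{ks}, obtained by the usual random construction.

\paragraph{Queries that are not direct}
For these queries, when $\rho>1$, Theorem~\ref{thm:growth} leaves a gap of a
factor $\log^\tau N$. Example~\ref{ex:indirect} shows that the upper bound can
be the right one. We have not determined the exact order in general.

\paragraph{Beyond one rule}
Theorem~\ref{thm:optimal} already fails for two rules that share their function
symbol, with the definitions extended to two target predicates in the obvious
way. Consider
$$T_1(f(z))\gets R_1(z),\qquad T_2(f(z))\gets R_2(z).$$
This program creates one oid on $\{R_1(1),R_2(1)\}$. Another implementation uses
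three nullary terms: one in $T_1$ if $R_1$ is nonempty, one in $T_2$ if $R_2$ is
nonempty, and one in both if $R_1$ and $R_2$ intersect. It creates one oid on
each instance $\{R_i(1),R_i(2)\}$. Suppose that a positive implementation $P$
creates one oid on all three instances, and let $T_i(t_i)\in P(\{R_i(1)\})$. The
two homomorphisms into $\{R_i(1),R_i(2)\}$ show that $t_i$ contains no constant.
The instance $\{R_1(1),R_2(1)\}$ then forces $t_1=t_2$. But now
$P(\{R_1(1),R_2(2)\})$ has an oid in both $T_1$ and $T_2$, so it is not
universal. Hence this mapping has no positive implementation that is best on
all instances. It would be interesting to characterize the SO-tgds that have
one.

\end{document}
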